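# The Price of Blending In: Deception in Audited Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ntemos, Bordignon, Vlaski and Sayed showed that one agent that does not know the true state can mislead a social learning network by using fake likelihoods. They say that such an agent blends in, because it follows the protocol. We ask what remains possible if it must blend in statistically, by passing every test that honest agents with arbitrary sensors pass. We characterize these attacks. With two hypotheses, a lone adversary, or a coalition whose members appear to agree, succeeds exactly when it holds more information than the rest of the network. In contrast, two adversaries that stage a disagreement can reproduce the asymptotic effect of any attack while each looks exactly honest. We then determine the share of the information that an agreeing coalition needs. It is $1/2$ for two hypotheses. For $H\ge3$ hypotheses and log-likelihood ratios bounded by $b$, the share needed to impose the coalition's false story in every state is $(\log^{(H-2)}b+1+o(1))/b$, where $\log^{(n)}$ is the $n$-fold logarithm. If any false belief will do, no positive share is safe once $H\ge4$.

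## I. INTRODUCTION

In social learning, agents combine private observations with their neighbors' beliefs to identify an unknown state. Under the log-linear rule, a cooperative network finds that state exponentially fast [2], [3].

Ntemos, Bordignon, Vlaski and Sayed [1] studied *inferential attacks* on this rule. The adversaries do not know the state. They run the same recursion as everyone else, but with fake likelihood functions. With two hypotheses, a single informative adversary can make any network converge to the wrong hypothesis, whichever one is true.

Following the recursion is meant to let the adversaries blend in. However, an agent's beliefs reveal its likelihood ratios, and honest likelihood ratios satisfy an identity that holds for every sensor. An observer can therefore test an agent without knowing what it measures. This leads to our question: *which deceptions are possible when no such test can expose the adversaries?*

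### A. Prior works

In detection with a fusion center, hypothesis reversal is a standard attack, and a Byzantine fraction of one half plays a critical role [4]. The trade-off between damage and exposure in that setting is studied in [5]. These works assume that the defender knows the honest observation model.

In social learning, resilient fusion rules are developed in [6], [7]. The methods of [8], [9] estimate which hypothesis each agent's data support, so that dissenters can be avoided or flagged. The closest work to ours is [9], which recovers expected log-likelihood ratios from public beliefs. These methods detect disagreement. They do not ask whether an agent's beliefs could be honest at all, or what that requirement costs an attacker.

Several of our tools are known:

- The identity behind our test is the state-conditional form of Bayes plausibility [10], [11]. A related test of belief sequences appears in [12].
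- The test itself is a standard betting martingale [13]. See [14] for an application to strategic agents.
- The inequality in Lemma 2 is the bound of an e-variable's growth rate by a KL divergence [15].
- The pointwise comparison of forward and reverse KL divergences in Appendix F follows Sason and Verdú [16].

To our knowledge, Theorems 2–5 are new.

### B. Our Contribution

We allow any finite number of hypotheses and heterogeneous sensors. We first show that an agent evades all tests exactly when some hypothesis serves as its *cover*. Otherwise, one explicit test exposes it almost surely (Theorem 1).

If the adversaries share a cover, their influence is bounded by their actual information, and relabeling the true likelihoods is the optimal way to impose a permutation of the states (Theorem 2). If they may use different covers, blending in costs nothing (Theorem 3).

Finally, we ask how small a coalition with a shared cover can be. We characterize the successful minority attacks for three hypotheses (Theorem 4) and find the critical share of information for every number of hypotheses (Theorem 5).

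### C. Notation

Random variables are written in boldface, and logarithms are natural. We set $\log^{(0)}x=x$ and $\log^{(n+1)}x=\log\log^{(n)}x$. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the true state $\theta$, and $\mathbb Z_H$ denotes the integers modulo $H$.

## II. SYSTEM MODEL

The finite set of agents $\mathcal N$ is split into nonempty sets $\mathcal N^n$ of normal agents and $\mathcal N^m$ of adversaries. The set $\Theta$ contains $H\ge2$ hypotheses. A *model* is a family of strictly positive probability mass functions $L(\cdot|\theta)$, $\theta\in\Theta$, on a finite set with at least two elements.

**Assumption 1 (Observations).** Agent $k$ has a model $L_k$ on a set $\mathcal Z_k$. In state $\theta$, the observations $\boldsymbol\zeta_{k,i}\sim L_k(\cdot|\theta)$ are independent over agents $k$ and times $i$.

An *attack* assigns to each adversary a fake model $\widehat L_k$ on $\mathcal Z_k$. It may depend on the network and on all the true models, but not on the state or on time. For normal agents we put $\widehat L_k=L_k$. Beliefs evolve according to

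$$\boldsymbol\psi_{k,i}(\tau)\propto\widehat L_k(\boldsymbol\zeta_{k,i}|\tau)\,\boldsymbol\mu_{k,i-1}(\tau),\qquad 
\boldsymbol\mu_{k,i}(\tau)\propto\prod_{\ell}\boldsymbol\psi_{\ell,i}(\tau)^{a_{\ell k}},\tag{1}$$

where $A=[a_{\ell k}]$ is left-stochastic.

In a *randomized* attack, each adversary appends to each observation a private, finite-valued coin whose law does not depend on the state. This changes no KL divergence, so all our impossibility results include randomized attacks.

**Assumption 2 (Network).** The initial beliefs are positive. The graph of $A$ is strongly connected and has a self-loop.

Let $u$ be the Perron vector of $A$, normalized to sum to one. The divergences of the normal and malicious sub-networks are

$$S(\theta,\tau)\triangleq\sum_{k\in\mathcal N^n}u_kD_{KL}\big(L_k(\theta)\|L_k(\tau)\big),\qquad
M(\theta,\tau)\triangleq\sum_{k\in\mathcal N^m}u_kD_{KL}\big(L_k(\theta)\|L_k(\tau)\big).$$

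Both are computed from the true models. An agent is *informative* if $L_k(\theta)\neq L_k(\tau)$ for some $\theta,\tau$.

**Assumption 3 (Identifiability).** $S(\theta,\tau)>0$ whenever $\theta\ne\tau$.

## III. SOCIAL LEARNING WITH AUDITED ADVERSARIES

Define the score of hypothesis $\tau$ in state $\theta$ by

$$\Phi_\theta(\tau)\triangleq\sum_{k\in\mathcal N}u_k\,\mathbb E_\theta\log\widehat L_k(\boldsymbol\zeta_k|\tau).$$

The following fact is standard [1]–[3].

**Lemma 1 (Belief convergence).** *In state $\theta$, for every agent $k$,*

$$\frac1i\log\frac{\boldsymbol\mu_{k,i}(\tau')}{\boldsymbol\mu_{k,i}(\tau)}\longrightarrow\Phi_\theta(\tau')-\Phi_\theta(\tau)\quad\text{a.s.}\tag{2}$$

*Moreover, $\boldsymbol\mu_{k,i}(\tau)\to1$ a.s. if and only if $\tau$ is the unique maximizer of $\Phi_\theta$.*

*Proof.* See Appendix A. ∎

An attack *induces* a map $f:\Theta\to\Theta$ if, in each state $\theta$, all beliefs converge a.s. to $f(\theta)$. It is *globally deceptive* if it induces a map with no fixed point.

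We give the auditor exact access to the *report* $\boldsymbol r_{k,i}$, the probability vector defined by

$$\boldsymbol r_{k,i}(\tau)\propto\frac{\boldsymbol\psi_{k,i}(\tau)}{\boldsymbol\mu_{k,i-1}(\tau)}\propto\widehat L_k(\boldsymbol\zeta_{k,i}|\tau).$$

An *audit* of a group $\mathcal K\subseteq\mathcal N$ is a stopping time $\boldsymbol T$ for the group's reports. It raises an alarm if $\boldsymbol T<\infty$. It has *level* $\alpha\in(0,1)$ if the alarm probability is at most $\alpha$ whenever all members of $\mathcal K$ are normal, whatever their models and the state.

**Definition 1 (Cover).** Hypothesis $\tau$ is a *cover* for agent $k$ in state $\theta$ if

$$\mathbb E_\theta\,\frac{\widehat L_k(\boldsymbol\zeta_k|\tau')}{\widehat L_k(\boldsymbol\zeta_k|\tau)}\le1\qquad\text{for all }\tau'\in\Theta.\tag{3}$$

The cover is *exact* if equality holds for all $\tau'$.

For a normal agent, the true state is an exact cover. To test (3), define

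$$\boldsymbol W_i(\tau)\triangleq\frac1{|\mathcal K|H}\sum_{k\in\mathcal K}\sum_{\tau'\in\Theta}\sum_{j\ge1}2^{-j}\prod_{t=1}^i\Big(1-2^{-j}+2^{-j}\frac{\boldsymbol r_{k,t}(\tau')}{\boldsymbol r_{k,t}(\tau)}\Big)$$

and $\boldsymbol T^\star\triangleq\inf\{i:\min_\tau\boldsymbol W_i(\tau)\ge1/\alpha\}$.

**Theorem 1 (Detectability).** *The audit $\boldsymbol T^\star$ has level $\alpha$. For any attack, state $\theta$ and group $\mathcal K$, the following hold.*

1. *If the members of $\mathcal K$ have no common cover, then $\boldsymbol T^\star<\infty$ a.s.*
2. *If they have a common cover, every audit of level $\alpha$ raises an alarm with probability at most $\alpha$.*
3. *If they have a common exact cover $\tau$, their reports have exactly the law of the reports of some group of normal agents in state $\tau$.*

*Proof.* See Appendix B. ∎

**Definition 2 (Blending in).** An attack *blends in* if every adversary has a cover in every state. It is *consistent*, with *story* $g:\Theta\to\Theta$, if in each state $\theta$ the hypothesis $g(\theta)$ is a cover for all adversaries.

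By Theorem 1, an attack blends in when each adversary withstands individual audits. It is consistent when the coalition withstands joint audits. For a lone adversary the two notions coincide.

**Remark 1.** Deception always leaves a disagreement between the adversaries and the normal agents. By Jensen's inequality and Assumption 3, the only common cover of the normal agents is the true state. If it also covers every adversary, it uniquely maximizes the score. An audit of the whole network therefore reveals that someone is lying. Our concern is whether the adversaries' own reports give them away.

### A. Attack strategies with a common cover

An adversary uses one fake model in all states. The cover it needs in one state therefore limits what it can do in the others.

**Lemma 2 (Information bound).** *For a consistent attack with story $g$, and all $\theta,\sigma,\tau\in\Theta$,*

$$\Phi_\theta(\tau)-\Phi_\theta(g(\sigma))\le M(\theta,\sigma)+S(\theta,g(\sigma))-S(\theta,\tau).\tag{4}$$

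*In particular, if the attack induces a map $f$ with no fixed point, then*

$$S(\theta,f(\theta))<M(\theta,\sigma)\qquad\text{whenever }g(\sigma)=\theta.\tag{5}$$

*Proof.* See Appendix C. ∎

For a permutation $g$, the *relabeling attack* sets $\widehat L_k(\cdot|g(\theta))=L_k(\cdot|\theta)$. It has the exact cover $g(\theta)$ in state $\theta$ and requires no knowledge of the network.

**Theorem 2 (Optimality of relabeling).** *Let $g$ be a permutation. Among consistent attacks with story $g$, relabeling maximizes all the rates $\Phi_\theta(g(\theta))-\Phi_\theta(\tau)$ simultaneously. Some such attack induces $g$ if and only if relabeling does, which happens if and only if*

$$S(\theta,g(\theta))<S(\theta,g(\sigma))+M(\theta,\sigma)\qquad\text{for all }\sigma\ne\theta.\tag{6}$$

*Proof.* See Appendix C. ∎

**Corollary 1 (Two hypotheses).** *For $\Theta=\{\theta_1,\theta_2\}$, a consistent, globally deceptive attack exists if and only if*

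$$M(\theta_1,\theta_2)>S(\theta_1,\theta_2)\quad\text{and}\quad M(\theta_2,\theta_1)>S(\theta_2,\theta_1).$$

*Proof.* Since $M(\theta,\theta)=0$, relation (5) shows that the story has no fixed point. The story and the induced map are then both the transposition, and Theorem 2 applies. ∎

The lone adversary of [1, Theorem 2] can deceive every network. By Corollary 1, unless it is better informed than all the normal agents together, it is exposed almost surely in at least one state. No other choice of deceptive likelihoods avoids this.

### B. Attack strategies with conflicting covers

One might expect the same limit to hold for a coalition whose members are audited separately. In fact, the limit disappears.

**Theorem 3 (Staged disagreement).** *Let $|\mathcal N^m|\ge2$.*

1. *For every attack, there is a randomized attack with exactly the same limits (2) in every state, in which every adversary has an exact cover in every state.*
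2. *A non-randomized attack that blends in and is globally deceptive exists if and only if some adversary is informative.*

*Proof.* See Appendix D. ∎

The adversaries form two camps, and each camp advocates one fixed hypothesis in all states. Each member looks like an honest agent with a very precise sensor. The two large biases cancel in the fusion rule, and the remainder carries the attack. As in [1], stronger networks require smaller fake probabilities.

## IV. ANALYSIS OF THE CRITICAL SHARE

We return to consistent attacks and ask whether a well-informed honest majority protects the network. Define the adversaries' *information share* by

$$w\triangleq\max_{\theta\ne\tau}\frac{M(\theta,\tau)}{M(\theta,\tau)+S(\theta,\tau)}\in[0,1).\tag{7}$$

If all agents have the same model, $w$ is the total centrality of the adversaries. Call an attack *persuasive* if it is consistent with a story $g$ that has no fixed point, and it induces $g$. The network then always adopts the false hypothesis that the coalition advocates.

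For two hypotheses, Corollary 1 requires $w>1/2$. With three, a minority has one way to succeed.

**Theorem 4 (Minority attacks with three hypotheses).** *Let $H=3$ and $w\le1/2$. A consistent, globally deceptive attack exists if and only if the hypotheses can be labeled by $\mathbb Z_3$ so that*

$$S(j,j+1)<M(j,j-1)\qquad\text{for all }j\in\mathbb Z_3.\tag{8}$$

*Every such attack is persuasive. Under (8), the relabeling $g(j)=j+1$ succeeds.*

*Proof.* See Appendix E. ∎

In (8), the normal agents resist with the divergence in one direction around the cycle, while the adversaries push with the divergence in the other direction. The asymmetry of the KL divergence can thus favor the adversaries in every state at once. On a cycle of length two, the directions coincide.

To measure this effect, call a network *$b$-bounded* if

$$\Big|\log\frac{L_k(\zeta|\theta)}{L_k(\zeta|\tau)}\Big|\le b\qquad\text{for all }k,\zeta,\theta,\tau.$$

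This is a common assumption [9], and we do not impose it on the fake models. Among $b$-bounded networks with $H$ hypotheses, let $w_H^{\rm d}(b)$ be the infimum of $w$ over those that admit a consistent, globally deceptive attack. Let $w_H^{\rm p}(b)\ge w_H^{\rm d}(b)$ be the infimum over those that admit a persuasive attack.

**Theorem 5 (Critical share).**

1. *For every $b>0$,*
$$w_2^{\rm d}(b)=w_2^{\rm p}(b)=\tfrac12,\qquad 0<w_3^{\rm d}(b)=w_3^{\rm p}(b)<\tfrac12,\qquad w_H^{\rm d}(b)=0\ \text{ for }H\ge4.$$
2. *For every $b>0$,*
$$\inf_{H\ge2}w_H^{\rm p}(b)=\lim_{H\to\infty}w_H^{\rm p}(b)=\frac1b-\frac1{e^b-1}.$$
3. *For fixed $H\ge3$, as $b\to\infty$,*
$$w_H^{\rm p}(b)=\frac{\log^{(H-2)}b+1+o(1)}{b}.$$

*Proof.* See Appendix F. ∎

The critical share for persuasion is thus about $(\log b)/b$ with three hypotheses and $(\log\log b)/b$ with four. Each further hypothesis adds one logarithm.

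**Remark 2.** The lower bounds allow heterogeneous sensors, any number of adversaries, randomization and unbounded fake likelihood ratios. The matching constructions use identical sensors, one adversary, exact covers and $b$-bounded fake models. Telling the auditor the value of $b$ would therefore not expose them.

## V. EXAMPLES

**Example 1 (Two against many).** Let all agents be equally central and observe the binary symmetric channel used in [1], with $L(\zeta^1|\theta_1)=L(\zeta^2|\theta_2)=p>1/2$. Against $n$ normal agents, a consistent coalition needs at least $n+1$ members by Corollary 1.

Now take two adversaries and $0<q<1-p$. The first keeps $L(\cdot|\theta_1)$ and sets $\widehat L_1(\zeta^2|\theta_2)=q$. The second keeps $L(\cdot|\theta_2)$ and sets $\widehat L_2(\zeta^1|\theta_1)=q$. By (9) in Appendix D, they have the covers $\theta_1$ and $\theta_2$, respectively, in both states.

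In either state, their expected log-likelihood ratios in favor of the wrong hypothesis add up to $(2p-1)\log\frac{(1-p)(1-q)}{pq}$. Each normal agent contributes $(2p-1)\log\frac p{1-p}$ in favor of the truth. The pair is therefore globally deceptive whenever

$$\frac{1-q}{q}>\Big(\frac p{1-p}\Big)^{n+1}.$$

**Example 2 (One against three).** Let $\Theta=\mathcal Z_k=\mathbb Z_3$ and $L(z|j)\propto p_{z+j}$ for all agents, where $(p_0,p_1,p_2)=(1,10^{-1},10^{-5})$. The divergences from $L(j)$ to $L(j+1)$ and to $L(j-1)$ are in the ratio $1.39995:4.89996$. Hence (8) holds for $w=1/4$.

One of four equally central agents thus misleads the network in every state. It only subtracts one from each observation and then acts honestly. Its reports are those of a normal agent with the correct sensor in state $j+1$, so even knowledge of the sensor would not help the auditor.

## VI. CONCLUSIONS

The cost of blending in depends on whether the adversaries must appear to agree. If they need not, two of them can reproduce the asymptotic effect of any inferential attack. If they must, their influence is bounded by their true information. That bound protects an honest majority when there are two hypotheses, but the protection weakens as described by Theorem 5 when there are more.

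Our results concern time-invariant fake models, as in [1]. Adversaries that first learn the state and then change their models are outside this setting.

## APPENDIX A: PROOF OF LEMMA 1

Let $\boldsymbol\lambda_i$ and $\boldsymbol x_i$ collect, over the agents, the log-belief ratios and the reported log-likelihood ratios of $\tau'$ to $\tau$. By (1), $\boldsymbol\lambda_i=A^{\mathsf T}(\boldsymbol\lambda_{i-1}+\boldsymbol x_i)$. The vectors $\boldsymbol x_i$ are bounded and i.i.d., and $(A^{\mathsf T})^t\to\mathbf 1u^{\mathsf T}$ geometrically fast. Hence

$$\boldsymbol\lambda_{k,i}=\sum_{t\le i}u^{\mathsf T}\boldsymbol x_t+O(1).$$

The strong law of large numbers gives (2). A random walk with bounded steps tends to $-\infty$ a.s. exactly when its mean step is negative, since it is recurrent when the mean is zero. Applying this to every $\tau'\neq\tau$ proves the last claim. ∎

## APPENDIX B: PROOF OF THEOREM 1

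Suppose the group is normal and the state is $\tau$. Each ratio $\boldsymbol r_{k,t}(\tau')/\boldsymbol r_{k,t}(\tau)$ has mean one, so $\boldsymbol W_i(\tau)$ is a nonnegative martingale starting at one. By Ville's maximal inequality, it reaches $1/\alpha$ with probability at most $\alpha$. Thus $\boldsymbol T^\star$ has level $\alpha$.

*Part 1.* For each $\tau$, there are $k$ and $\tau'$ such that $\boldsymbol X=\boldsymbol r_{k,t}(\tau')/\boldsymbol r_{k,t}(\tau)$ has mean greater than one. The function $\lambda\mapsto\mathbb E_\theta\log(1-\lambda+\lambda\boldsymbol X)$ vanishes at zero and has positive derivative there. It is therefore positive at some $\lambda=2^{-j}$. By the strong law, the corresponding product tends to infinity. Hence $\boldsymbol W_i(\tau)\to\infty$ a.s. for every $\tau$.

*Part 3.* For a common cover $\tau$, put

$$Q_k(\zeta|\tau')\triangleq L_k(\zeta|\theta)\,\frac{\widehat L_k(\zeta|\tau')}{\widehat L_k(\zeta|\tau)},\qquad m_k(\tau')\triangleq\sum_\zeta Q_k(\zeta|\tau')\le1.$$

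Then $Q_k(\cdot|\tau)=L_k(\cdot|\theta)$, and $Q_k(\zeta|\cdot)$ is proportional to $\widehat L_k(\zeta|\cdot)$. If the cover is exact, $Q_k$ is a model. Normal agents with these models produce the required reports in state $\tau$.

*Part 2.* Fix $\delta\in(0,1)$ and add a new symbol $*$. Under $\tau'$, give mass $(1-\delta)Q_k(\zeta|\tau')$ to each old symbol and mass $1-(1-\delta)m_k(\tau')\ge\delta$ to $*$. This defines a model.

In state $\tau$, normal agents with these models see no $*$ during the first $n$ rounds with probability $(1-\delta)^{n|\mathcal K|}$. Conditionally on that event, their first $n$ reports have the same law as those of the audited group. Therefore

$$(1-\delta)^{n|\mathcal K|}\,\mathbb P_\theta(\boldsymbol T\le n)\le\alpha.$$

Let $\delta\to0$ and then $n\to\infty$. ∎

## APPENDIX C: PROOFS OF LEMMA 2 AND THEOREM 2

For an adversary $k$, let $\boldsymbol X=\widehat L_k(\boldsymbol\zeta_k|\tau)/\widehat L_k(\boldsymbol\zeta_k|g(\sigma))$. Jensen's inequality and the cover condition in state $\sigma$ give

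$$\mathbb E_\theta\log\boldsymbol X-D_{KL}\big(L_k(\theta)\|L_k(\sigma)\big)
=\mathbb E_\theta\log\Big(\boldsymbol X\frac{L_k(\boldsymbol\zeta_k|\sigma)}{L_k(\boldsymbol\zeta_k|\theta)}\Big)\le\log\mathbb E_\sigma\boldsymbol X\le0.$$

The adversaries thus contribute at most $M(\theta,\sigma)$ to the left side of (4). The normal agents contribute exactly $S(\theta,g(\sigma))-S(\theta,\tau)$. This proves (4). For $g(\sigma)=\theta$ and $\tau=f(\theta)\ne\theta$, the left side is positive by Lemma 1, which proves (5).

Under relabeling and with $\tau=g(\theta)$, we have $\boldsymbol X=L_k(\boldsymbol\zeta_k|\theta)/L_k(\boldsymbol\zeta_k|\sigma)$. So (4) is an equality for all $\theta$ and $\sigma$. As $\sigma$ ranges over $\Theta\setminus\{\theta\}$, the hypothesis $g(\sigma)$ ranges over all competitors of $g(\theta)$. Theorem 2 now follows from Lemma 1. ∎

## APPENDIX D: PROOF OF THEOREM 3

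Given distinct hypotheses $\tau_1,\tau_2$, let $v_1(\tau_1)=0$, $v_1(\tau_2)=2$, and $v_1=1$ elsewhere. Put $v_2=2-v_1$. Each $v_j$ vanishes at $\tau_j$ and is at least one elsewhere.

*Part 1.* Split the adversaries into nonempty camps $\mathcal K_1,\mathcal K_2$ with total centralities $U_1,U_2$. For $k\in\mathcal K_j$, define

$$c_k(\zeta,\tau)\triangleq\log\frac{\widehat L_k(\zeta|\tau_j)}{\widehat L_k(\zeta|\tau)}+\frac{K}{U_j}v_j(\tau).$$

We have $c_k(\zeta,\tau_j)=0$, and all the $c_k$ are nonnegative for large $K$. Each adversary draws a private fair sign $\boldsymbol\xi\in\{\pm1\}$ in each round and uses

$$\widetilde L_k(\zeta,\xi|\tau)\triangleq\frac{1+\xi\sqrt{1-e^{-2c_k(\zeta,\tau)}}}{2|\mathcal Z_k|}.$$

This function is positive and sums to one over $(\zeta,\xi)$. Its likelihood ratio of $\tau$ to $\tau_j$ is $1+\xi\sqrt{1-e^{-2c_k(\zeta,\tau)}}$. Averaged over the sign, this ratio equals one, so $\tau_j$ is an exact cover in every state. Its logarithm, averaged over the sign, equals $-c_k(\zeta,\tau)$.

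Up to terms that do not depend on $\tau$, the new score is therefore

$$\Phi_\theta(\tau)-K\big(v_1(\tau)+v_2(\tau)\big)=\Phi_\theta(\tau)-2K.$$

All the limits (2) are unchanged.

*Part 2.* If no adversary is informative, their contribution to $\Phi_\theta(\tau)$ does not depend on $\theta$. Any hypothesis that maximizes this contribution is then learned when it is true.

Otherwise, let adversary 1 satisfy $L_1(\tau_1)\ne L_1(\tau_2)$, and let adversary 2 be any other adversary. The remaining ones behave honestly. Choose symbols $z_1,z_2$ such that the probabilities $\pi_k(\theta)\triangleq L_k(z_k|\theta)$ satisfy

$$\pi_1(\tau_1)<\pi_1(\tau_2),\qquad\pi_2(\tau_1)\ge\pi_2(\tau_2).$$

Put $\rho(\theta)\triangleq u_1\pi_1(\theta)/(u_2\pi_2(\theta))$. Pick $c\in(\rho(\tau_1),\rho(\tau_2))$ that is not a value of $\rho$. With $\eta\triangleq\min_{k,\theta}\pi_k(\theta)\in(0,1)$, set

$$\widehat L_1(z_1|\tau)=\eta e^{-Kv_1(\tau)},\qquad\widehat L_2(z_2|\tau)=\eta e^{-Kcv_2(\tau)},$$

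and spread the remaining mass uniformly over the other symbols.

For $q\le\eta\le\pi$, we have

$$\pi\frac q\eta+(1-\pi)\frac{1-q}{1-\eta}=1-\frac{(\pi-\eta)(\eta-q)}{\eta(1-\eta)}\le1.\tag{9}$$

Thus $\tau_k$ covers adversary $k$ in every state, for $k=1,2$. As $K\to\infty$,

$$\Phi_\theta(\tau)=-Ku_2\pi_2(\theta)\big[(\rho(\theta)-c)\,v_1(\tau)+2c\big]+O(1).$$

For large $K$, the unique maximizer is $\tau_2$ if $\rho(\theta)<c$ and $\tau_1$ if $\rho(\theta)>c$. The induced map takes only these two values and exchanges them, so it has no fixed point. ∎

## APPENDIX E: PROOF OF THEOREM 4

Since $w\le1/2$, we have $M\le S$ entrywise. Consider a consistent attack with story $g$ that induces a map $f$ with no fixed point. If $g(\sigma)=\theta$, then (5) excludes both $\sigma=\theta$ and $\sigma=f(\theta)$.

Only one candidate for $\sigma$ remains. Hence $g$ is injective and has no fixed point, so it is a 3-cycle. Label the hypotheses so that $g(j)=j+1$. Then $f(j)\notin\{j,j-1\}$, so $f=g$, and (5) becomes (8).

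Conversely, assume (8) and take $\theta=j$ in (6). For $\sigma=j-1$, condition (6) is (8). For $\sigma=j+1$, it follows from

$$S(j,j+1)<M(j,j-1)\le S(j,j-1)=S(j,j+2).$$

Theorem 2 completes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 5

For $x,y>0$, let $\phi(x,y)\triangleq x\log(x/y)-x+y\ge0$. For a positive vector $p$ indexed by $\mathbb Z_H$, define the forward and backward costs

$$F(p)\triangleq\sum_j\phi(p_j,p_{j+1}),\qquad B(p)\triangleq\sum_j\phi(p_{j+1},p_j).$$

Call $p$ *admissible* if it is nonconstant and $\max_jp_j\le e^b\min_jp_j$. A direct computation with $s=\log(y/x)$ gives

$$\phi(x,y)=h(s)\big(\phi(x,y)+\phi(y,x)\big),\qquad h(s)\triangleq\frac1s-\frac1{e^s-1},\quad h(0)\triangleq\frac12.\tag{10}$$

The function $h$ is continuous and decreasing on $\mathbb R$, since $h'(s)=-s^{-2}+(2\sinh(s/2))^{-2}<0$ for $s\ne0$.

We first prove three auxiliary lemmas. Note that with identical sensors every share $w\in(0,1)$ can be realized: take two agents, $u=(w,1-w)^{\mathsf T}$ and $A=u\mathbf 1^{\mathsf T}$.

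**Lemma 3 (Reduction to one symbol).** *If a $b$-bounded network admits a persuasive attack, then $w>F(p)/(F(p)+B(p))$ for some admissible $p$.*

*Proof.* The story has a cycle $\theta_0,\dots,\theta_{m-1}$ with $2\le m\le H$ and $g(\theta_j)=\theta_{j+1}$, where indices are taken modulo $m$. By (5) and (7),

$$(1-w)S(\theta_j,\theta_{j+1})<(1-w)M(\theta_j,\theta_{j-1})\le wS(\theta_j,\theta_{j-1}).$$

Sum over $j$, and use

$$S(\theta,\tau)=\sum_{k\in\mathcal N^n}u_k\sum_\zeta\phi\big(L_k(\zeta|\theta),L_k(\zeta|\tau)\big).$$

For some $k$ and $\zeta$, the cyclic vector $p_j=L_k(\zeta|\theta_j)$ satisfies $(1-w)F<wB$. In particular, it is nonconstant. Repeating one entry consecutively extends it to length $H$ without changing $F$ or $B$. ∎

**Lemma 4 (Cyclic sensors).** *Let $p$ be admissible and put $d_j\triangleq\sum_zp_z\log(p_z/p_{z+j})$, so that $d_1=F(p)$ and $d_{H-1}=B(p)$. If $d_j\ge d_1$ for all $j\ne0$ in $\mathbb Z_H$, then*

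$$w_H^{\rm p}(b)\le\frac{F(p)}{F(p)+B(p)}.$$

*Proof.* Let $P=\sum_zp_z$ and give every agent the model $L(z|j)=p_{z+j}/P$. The divergence from $L(i)$ to $L(i+j)$ is $d_j/P$. It is positive for $j\ne0$ because $d_1>0$.

For $g(i)=i+1$, condition (6) reads

$$(1-w)d_1<(1-w)d_{j+1}+wd_j\qquad\text{for all }j\ne0.$$

For $j\ne H-1$, this follows from the hypothesis. For $j=H-1$, it says that $w>F/(F+B)$. ∎

A step $q_j\to q_{j+1}$ of a positive sequence is a *descent* if $q_{j+1}<q_j$. Its *cost* is $\phi(q_j,q_{j+1})$. Define

$$V_n(s)\triangleq\min\Big\{\sum_{j=0}^{n-1}e^{-t_j}(t_{j+1}-t_j):\ 0=t_0\le\dots\le t_n=s\Big\}.$$

**Lemma 5 (Cost of descending).** *If a positive sequence goes from $1$ to $e^{-s}<1$ with at most $n$ descents, then its descents cost at least $V_n(s)-1$ in total. Moreover, $V_1(s)=s$, and for fixed $n\ge2$,*

$$V_n(s)=\log^{(n-1)}s+1+o(1)\qquad(s\to\infty).$$

*Proof.* Replace the sequence $q_j$ by the nonincreasing sequence $\tilde q_j=\max\{e^{-s},\min_{l\le j}q_l\}$. Whenever $\tilde q_{j+1}<\tilde q_j$, we have

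$$q_{j+1}\le\tilde q_{j+1}<\tilde q_j\le q_j.$$

On the region $x\ge y$, the function $\phi$ increases in $x$ and decreases in $y$. The replacement therefore increases neither the number of descents nor their cost. Writing the distinct values of $\tilde q$ as $e^{-t_j}$, the new cost is

$$\sum_je^{-t_j}(t_{j+1}-t_j)-1+e^{-s}\ge V_n(s)-1.$$

For the asymptotics, use the recursion

$$V_{n+1}(s)=\min_{0\le t\le s}\big\{t+e^{-t}V_n(s-t)\big\}.$$

By induction, $V_n(s-t)=(1+o(1))\log^{(n-1)}s$ uniformly for $0\le t\le\sqrt s$. The function $t+ve^{-t}$ has minimum $1+\log v$, attained at $t=\log v$. The minimum over $0\le t\le\sqrt s$ is therefore $\log^{(n)}s+1+o(1)$. Larger values of $t$ cost more than $\sqrt s$. ∎

### Proof of Part 2

Relation (10) gives $F\ge h(b)(F+B)$ for every admissible $p$. By Lemma 3, $w_H^{\rm p}(b)\ge h(b)$.

For the upper bound, let $\delta=b/(H-1)$, let $p_z=e^{-\delta z}$ for $0\le z\le H-1$, and put $P=\sum_zp_z$. Then

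$$d_j=\delta\Big(jP-H\sum_{z=H-j}^{H-1}p_z\Big),\qquad1\le j\le H-1.$$

This sequence is concave in $j$. Its endpoint values are $d_1=\delta(P-He^{-b})$ and $d_{H-1}=\delta(H-P)$. Convexity of the exponential gives $P/H\le(1+e^{-b})/2$, with strict inequality for $H\ge3$. Hence $d_1\le d_{H-1}$, and by concavity $d_j\ge d_1$ throughout. Lemma 4 yields

$$w_H^{\rm p}(b)\le\frac{P/H-e^{-b}}{1-e^{-b}}.\tag{11}$$

As $H\to\infty$, we have $P/H\to(1-e^{-b})/b$, so the right side tends to $h(b)$.

### Proof of Part 1

The case $H=2$ follows from Corollary 1. For $H=3$, Part 2 and (11) give $0<w_3^{\rm p}(b)<1/2$. Both infima can then be restricted to $w\le1/2$, where Theorem 4 shows that they agree.

Now let $H\ge4$ and fix any $w\in(0,1/2)$. Split $\Theta$ into two parts, each with at least two elements. Let $g$ be constant on each part, with its value in the other part. Let $f$ be a permutation with no fixed point that preserves both parts.

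Put $\beta=b/4$ and $\gamma=\tanh\beta$, and let $0<\delta\le\gamma$. On the alphabet $\{\pm1\}^\Theta$, define the common true model and the fake model by

$$L(\zeta|\theta)=2^{-H}(1+\gamma\zeta_{g(\theta)})(1+\delta\zeta_{g(\theta)}\zeta_{f(\theta)}),\qquad
\widehat L(\zeta|\tau)=2^{-H}(1+\gamma\zeta_\tau).$$

Both are models, because $f(\theta)\ne g(\theta)$. Both are $b$-bounded, because each factor varies by a ratio of at most $e^{2\beta}$. The cover $g(\theta)$ is exact, since

$$\mathbb E_\theta\frac{\widehat L(\boldsymbol\zeta|\tau)}{\widehat L(\boldsymbol\zeta|g(\theta))}=2^{-H}\sum_\zeta(1+\delta\zeta_{g(\theta)}\zeta_{f(\theta)})(1+\gamma\zeta_\tau)=1.$$

The mean $\mathbb E_\theta\boldsymbol\zeta_\tau$ equals $\gamma$ for $\tau=g(\theta)$, equals $\gamma\delta$ for $\tau=f(\theta)$, and is zero otherwise. Since $\log(1+\gamma\zeta_\tau)=\beta\zeta_\tau+\text{const}$, we obtain

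$$\Phi_\theta(\tau)-\Phi_\theta(\theta)=w\beta\,\mathbb E_\theta\boldsymbol\zeta_\tau-(1-w)D_{KL}\big(L(\theta)\|L(\tau)\big).\tag{12}$$

Let $\delta\to0$ and consider $\tau\neq\theta$.

- If $\tau$ lies in the other part, the divergence tends to $\beta\gamma$. Then (12) is at most $(2w-1)\beta\gamma+o(1)<0$.
- If $\tau$ lies in the same part as $\theta$, the divergence equals $\delta\operatorname{artanh}\delta$. Then (12) is negative unless $\tau=f(\theta)$, in which case it equals $w\beta\gamma\delta-O(\delta^2)>0$.

For small $\delta$, Assumption 3 holds and the attack induces $f$. Since $w$ was arbitrary, $w_H^{\rm d}(b)=0$.

### Proof of Part 3

Write $\ell_n=\log^{(n)}b$. All asymptotics refer to $b\to\infty$ with $H$ fixed.

*Upper bound.* Take $p_z=e^{-t_z}$, where

$$t_0=0,\qquad t_z=t_{z-1}+\ell_{H-1-z}\quad(1\le z\le H-2),\qquad t_{H-1}=b.$$

All the increments tend to infinity, so $p$ is admissible for large $b$. For $1\le z\le H-2$, we have $t_{z+1}-t_z\le\ell_{H-2-z}=e^{t_z-t_{z-1}}$. Hence

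$$F\le\sum_{z=0}^{H-2}e^{-t_z}(t_{z+1}-t_z)\le t_1+\sum_{z=1}^{H-2}e^{-t_{z-1}}=\ell_{H-2}+1+o(1).$$

On the other hand, for $1\le j\le H-1$,

$$d_j=\sum_ze^{-t_z}(t_{z+j}-t_z)\ge t_j-\sum_zt_ze^{-t_z}=t_j-o(1).$$

For large $b$, it follows that $d_j>d_1$ for $2\le j\le H-1$, and that $F+B\ge b$. Lemma 4 gives the upper bound.

*Lower bound.* Fix $\eta\in(0,1)$ and put $w_0=(\ell_{H-2}+1-\eta)/b$. By Lemma 3, it suffices to show that, for large $b$, every admissible $p$ satisfies

$$\Delta\triangleq\sum_j\Delta_j\ge0,\qquad\Delta_j\triangleq(1-w_0)\phi(p_j,p_{j+1})-w_0\phi(p_{j+1},p_j).$$

The estimates below are uniform in $p$.

Call step $j$ a *jump* if $\log(p_{j+1}/p_j)>\sqrt b$. For large $b$ we have $h(\sqrt b)\ge w_0$, so (10) gives $\Delta_j\ge0$ for every step that is not a jump. For a descent, (10) also gives $\phi(p_{j+1},p_j)\le\phi(p_j,p_{j+1})$, and thus

$$\Delta_j\ge(1-2w_0)\,\phi(p_j,p_{j+1}).$$

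If there is no jump, we are done. Otherwise, choose a jump whose endpoint is highest. Since $\phi$ is homogeneous, we may rescale $p$ so that this jump goes from $e^{-s}$ to $1$, where $\sqrt b<s\le b$. Its contribution to $\Delta$ is

$$(1-w_0)\big(1-(1+s)e^{-s}\big)-w_0(s-1+e^{-s})\ge1-o(1)-w_0s.$$

Every jump ends at height at most one, so every jump contributes at least $-w_0b$. The other $H-1$ steps of the cycle lead from $1$ to $e^{-s}$. We distinguish two cases.

*Case 1: there is exactly one jump.* There are at most $H-1$ descents. Lemma 5 and $w_0\ell_{H-2}\to0$ give

$$\Delta\ge(1-2w_0)\big(V_{H-1}(s)-1\big)+1-o(1)-w_0s\ge\log^{(H-2)}s+1-w_0s-o(1).$$

The function $x\mapsto(\log^{(H-2)}x+1-\eta)/x$ decreases for large $x$, and it equals $w_0$ at $x=b$. Hence $w_0s\le\log^{(H-2)}s+1-\eta$, and $\Delta\ge\eta-o(1)>0$.

*Case 2: there are at least two jumps.* There are at most $H-2$ descents. Put $y=\log^{(H-3)}\sqrt b$, which tends to infinity. Lemma 5 gives $V_{H-2}(s)\ge(1-o(1))y$. For large $b$, we also have $w_0b\le\ell_{H-2}+1\le2\log y+1$. Therefore

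$$\Delta\ge(1-2w_0)\big(V_{H-2}(s)-1\big)-Hw_0b\ge(1-o(1))y-H(2\log y+1)>0.$$

Thus $w_H^{\rm p}(b)\ge(\ell_{H-2}+1-\eta)/b$ for all large $b$. Since $\eta$ was arbitrary, the proof is complete. ∎

## REFERENCES

[1] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Deception in social learning," arXiv:2103.14729, 2021.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[3] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, 2017.

[4] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, no. 1, 2009.

[5] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "On covert data falsification attacks on distributed detection systems," in *Proc. ISCIT*, 2013.

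[6] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," *Distributed Computing*, vol. 32, 2019.

[7] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach for distributed hypothesis testing with extensions to Byzantine-resilience," in *Proc. American Control Conference*, 2019.

[8] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Self-aware social learning over graphs," *IEEE Trans. Inf. Theory*, vol. 69, no. 8, 2023.

[9] V. Shumovskaia, M. Kayaalp, and A. H. Sayed, "Detection of malicious agents in social learning," arXiv:2403.12619, 2024.

[10] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.

[11] I. Arieli, Y. Babichenko, and F. Sandomirskiy, "Feasible conditional belief distributions," arXiv:2307.07672, 2023.

[12] N. Augenblick and M. Rabin, "Belief movement, uncertainty reduction, and rational updating," *Quarterly Journal of Economics*, vol. 136, no. 2, 2021.

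[13] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Royal Statistical Society B*, vol. 86, 2024.

[14] E. Gauthier, F. Bach, and M. I. Jordan, "Anytime detection of strategic deviations in multi-agent systems," arXiv:2601.05427, 2026.

[15] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Royal Statistical Society B*, vol. 86, 2024.

[16] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
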